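# A short complexity proof for a Mehrotra-type algorithm with logarithmic updating for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the iteration bound of the Mehrotra-type algorithm of Zhou, Zhang and Huang for $P_*(\kappa)$ linear complementarity problems. With their default predictor step size and a starting point in the neighborhood $\mathcal N_\infty^-(1/\sigma)$, the algorithm needs at most $\lceil 5\sigma(1+4\kappa)n\log((x^0)^Ts^0/\epsilon)\rceil$ iterations. The proof applies one elementary estimate to both search directions, and it requires only $\sigma\ge4$ instead of $\sigma>4\kappa+4$. For $\sigma\ge 4\kappa+4$, the maximal feasible predictor step is also treated, at the cost of a further factor $O(1+\kappa)$.

**Keywords:** interior-point algorithm, $P_*(\kappa)$ matrix, Mehrotra-type algorithm, wide neighborhood, iteration bound.

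## 1. Introduction

Mehrotra's predictor-corrector method [1] adds a second-order term to the Newton system, and this term is the main obstacle in its analysis. Salahi, Peng and Terlaky [2] obtained polynomial bounds for linear optimization by adding a safeguard. Later, Salahi [3] avoided the safeguard by computing the barrier parameter from a logarithmic equation.

The interior-point theory of $P_*(\kappa)$ linear complementarity problems (LCPs) goes back to Kojima et al. [4], and Mehrotra-type methods for this class were studied in [5, 6]. Zhou, Zhang and Huang [7] carried Salahi's update over to $P_*(\kappa)$ LCPs. Smaller iteration bounds are known for other interior-point methods [8, 9], but those results do not cover the algorithm of [7].

The main result of [7], Theorem 3.3 there, is the iteration bound

$$O\Big(\sqrt{(1+4\kappa)(2+4\kappa)}\,n\log\frac{(x^0)^Ts^0}{\epsilon}\Big). \tag{1}$$

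It is proved for a default value of the predictor step size, and the parameter $\sigma>4\kappa+4$ is treated as a constant. Explicitly, the proof shows that each iteration multiplies the gap $x^Ts$ by at most

$$1-\frac{385}{2368\,\sigma n\sqrt{(1+4\kappa)(2+4\kappa)}}. \tag{2}$$

That proof, the only one we know of, passes through five lemmas and two step size theorems, and takes several estimates from [2, 3, 5, 10]. Its central computation expands the squared norm of the scaled corrector right-hand side into six terms.

In this paper, (1) is derived from two short lemmas, both proved in full. The key observation is that the corrector right-hand side is bounded in absolute value by $xs$, component by component, just as the predictor right-hand side is. One estimate therefore serves both directions, and the norm expansion disappears. The step size bound then follows from convexity. The factor (2) improves to $1-7/(32\sigma(1+4\kappa)n)$, and every $\sigma\ge4$ is allowed.

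Several ingredients are known. Lemma 3.1 is Salahi's estimate [3], with $5/8$ in place of $1/2$. Lemma 3.2 uses the standard splitting into positive and negative products; see [4, 10, 11]. The overall plan is that of the long-step analysis in [11, Chapter 5]. We treat the second-order term as an error in the complementarity equation, much as Gondzio [12] treats inexact Newton directions.

Section 2 states the algorithm, and Section 3 contains the whole proof of the theorem of [7]. Section 4, which that proof does not use, treats the maximal predictor step and shows that the constant in (1) must depend on $\sigma$. Section 5 concludes.

Products, absolute values and inequalities of vectors are componentwise. We write

$$e=(1,\dots,1)^T,\qquad \bar z=\frac{e^Tz}{n},\qquad \mu_g=\frac{x^Ts}{n},\qquad \mu_h=\Big(\prod_{i=1}^n x_is_i\Big)^{1/n}.$$

## 2. The algorithm

Let $\kappa\ge0$, and let $M\in\mathbb R^{n\times n}$ be a $P_*(\kappa)$ matrix. This means that

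$$\sum_{u_iv_i<0}|u_iv_i|\le(1+4\kappa)\sum_{u_iv_i>0}u_iv_i\qquad\text{whenever } v=Mu. \tag{3}$$

Given $q\in\mathbb R^n$, the LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. Fix $\sigma\ge4$ and put

$$\gamma=\frac1\sigma\le\frac14,\qquad \delta=\frac{\gamma}{(1+4\kappa)n}.$$

The set $\mathcal C=\{z\in\mathbb R^n\mid z>0,\ z\ge\gamma\bar z e\}$ is a convex cone. In terms of it, the wide neighborhood of the central path is

$$\mathcal N_\infty^-(\gamma)=\{(x,s)>0\mid s=Mx+q,\ xs\in\mathcal C\}.$$

At a point of this neighborhood, the predictor direction solves

$$\Delta s^a=M\Delta x^a,\qquad s\Delta x^a+x\Delta s^a=-xs. \tag{4}$$

Two predictor step sizes appear in [7]. The algorithm is first described with the largest $\alpha_a\le1$ for which $(x+\alpha_a\Delta x^a,s+\alpha_a\Delta s^a)\ge0$. For the complexity theorem this is replaced by the default value [7, (11)], namely

$$\alpha_a=\sqrt\delta. \tag{5}$$

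The barrier parameter $\mu_t$ is the smaller positive root of

$$f(\mu):=\frac{\mu_g}{\mu}+\log\frac{\mu}{\mu_h}-\sigma=0, \tag{6}$$

and the corrector direction solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r:=\mu_te-xs-\alpha_a^2\Delta x^a\Delta s^a. \tag{7}$$

Systems (4) and (7) are nonsingular. Indeed, $v=Mu$ and $su+xv=0$ give $u_iv_i=-s_iu_i^2/x_i\le0$ for all $i$, so $u=0$ by (3).

Write $(x(\alpha),s(\alpha))=(x+\alpha\Delta x,s+\alpha\Delta s)$ and $\mu_g(\alpha)=x(\alpha)^Ts(\alpha)/n$. The corrector step size is

$$\alpha_c=\sup\{\alpha\in[0,1]\mid (x(\alpha),s(\alpha))\in\mathcal N_\infty^-(\gamma)\}. \tag{8}$$

By continuity, the point $(x(\alpha_c),s(\alpha_c))$ either lies in $\mathcal N_\infty^-(\gamma)$ or solves the LCP exactly, in which case the algorithm stops. Moreover, for $\beta\in(0,1]$,

$$x(\alpha)s(\alpha)\in\mathcal C\ \text{ for all }\alpha\in[0,\beta]\quad\Longrightarrow\quad\alpha_c\ge\beta, \tag{9}$$

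because no coordinate of $x(\alpha)$ or $s(\alpha)$ can vanish on such an interval.

**Algorithm 1** ([7])

**Input:** $\sigma\ge4$, a point $(x^0,s^0)\in\mathcal N_\infty^-(1/\sigma)$, and an accuracy $0<\epsilon<(x^0)^Ts^0$.

Start from $(x,s)=(x^0,s^0)$ and repeat the following while $x^Ts\ge\epsilon$.

1. **Predictor step.** Compute $(\Delta x^a,\Delta s^a)$ from (4) and choose $\alpha_a$.
2. **Corrector step.** Compute $\mu_t$, $(\Delta x,\Delta s)$ and $\alpha_c$ from (6)–(8), and move to $(x(\alpha_c),s(\alpha_c))$.

## 3. Complexity analysis

We first locate $\mu_t$, then estimate the products of search directions, and finally count the iterations.

**Lemma 3.1.** *If $(x,s)\in\mathcal N_\infty^-(\gamma)$, then (6) has two positive roots, and the smaller one satisfies $\frac58\gamma\mu_g\le\mu_t\le\gamma\mu_g$.*

**Proof.** We have $\gamma\mu_g\le\mu_h\le\mu_g$. The function $f$ strictly decreases on $(0,\mu_g]$, strictly increases afterwards, and tends to $+\infty$ at both ends. Since $f(\gamma\mu_g)=\log(\gamma\mu_g/\mu_h)\le0$, there are two roots and $\mu_t\le\gamma\mu_g$. For $y=\mu_g/\mu_t$, equation (6) gives

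$$\sigma\ge y-\log y\ge\tfrac58y, \tag{10}$$

because $(\log y)/y\le\exp(-1)<3/8$. This is the lower bound. □

**Lemma 3.2.** *Let $x,s>0$, $v=Mu$ and $|su+xv|\le xs$. Then*

$$uv\le\tfrac14|su+xv|\le\tfrac14xs,\qquad \|uv\|_\infty\le\frac{1+4\kappa}{4}x^Ts=\frac{\gamma\mu_g}{4\delta}.$$

**Proof.** The first claim follows from

$$4x_is_iu_iv_i\le(s_iu_i+x_iv_i)^2\le x_is_i|s_iu_i+x_iv_i|.$$

Hence the positive entries of $uv$ sum to at most $x^Ts/4$. By (3), the absolute values of the negative entries sum to at most $(1+4\kappa)x^Ts/4$. □

**Theorem 3.1.** *Let $\sigma\ge4$, and let $\alpha_a$ be the default value (5), or any number in $[0,\sqrt\delta]$. Then Algorithm 1 reaches a feasible point with $x^Ts<\epsilon$ within*

$$\Big\lceil5\sigma(1+4\kappa)\,n\log\frac{(x^0)^Ts^0}{\epsilon}\Big\rceil$$

*iterations.*

**Proof.** Consider one iteration, and put $t=\mu_te-\alpha_a^2\Delta x^a\Delta s^a$. Lemma 3.2 applies to the predictor direction, and $\alpha_a^2\le\delta$, so

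$$\|t-\mu_te\|_\infty\le\tfrac14\gamma\mu_g.$$

By Lemma 3.1, it follows that $0\le t\le\frac54\gamma\mu_ge\le2xs$. Thus $|r|=|t-xs|\le xs$, and *Lemma 3.2 applies to the corrector direction as well*. By (7),

$$x(\alpha)s(\alpha)=(1-\alpha)xs+\alpha z,\qquad\text{where } z=t+\alpha\Delta x\Delta s. \tag{11}$$

For $0\le\alpha\le\delta/2$, the two lemmas give

$$\|z-\mu_te\|_\infty\le\big(\tfrac14+\tfrac18\big)\gamma\mu_g\le\tfrac35\mu_t.$$

All entries of $z$ then lie in $[\frac25\mu_t,\frac85\mu_t]$, so each is positive and at least $\bar z/4\ge\gamma\bar z$. Hence $z\in\mathcal C$. By (11) and convexity, $x(\alpha)s(\alpha)\in\mathcal C$, and (9) yields $\alpha_c\ge\delta/2$.

For every $\alpha\in[0,1]$, the bounds $t\le\frac5{16}\mu_ge$ and $\Delta x\Delta s\le\frac14xs$ give $\bar z\le\frac9{16}\mu_g$. Taking means in (11), we obtain

$$\mu_g(\alpha_c)\le\big(1-\tfrac7{16}\alpha_c\big)\mu_g\le\big(1-\tfrac7{32}\delta\big)\mu_g<\exp(-\delta/5)\,\mu_g.$$

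So after $k\ge1$ iterations the gap is less than $\exp(-k\delta/5)(x^0)^Ts^0$. Since $1/\delta=\sigma(1+4\kappa)n$, the theorem follows. □

As $1+4\kappa\le\sqrt{(1+4\kappa)(2+4\kappa)}$ and $7/32>385/2368$, this proves Theorem 3.3 of [7], with a smaller contraction factor than (2) for all admissible $n$, $\kappa$ and $\sigma$.

## 4. Further results

The maximal feasible predictor step is not analyzed in [7]. The next theorem covers it, using the same two lemmas. Feasibility of the predictor point is exploited as in [2] and [7, Lemma 3.2].

**Theorem 4.1.** *Let $\sigma\ge4\kappa+4$. In each iteration, let $\alpha_a\in[0,1]$ be any number with $(x+\alpha_a\Delta x^a,s+\alpha_a\Delta s^a)\ge0$, for instance the largest one. Then Algorithm 1 stops within*

$$\Big\lceil200\,\sigma(1+\kappa)(1+4\kappa)\,n\log\frac{(x^0)^Ts^0}{\epsilon}\Big\rceil$$

*iterations. Since $200\sigma(1+\kappa)\le50\sigma^2$, the bound (1) holds with a constant depending only on $\sigma$.*

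**Proof.** Put $a=\alpha_a$ and $g=(4\kappa+4)^{-1/2}\le\frac12$, so that $\gamma\le g^2\le g/2$. By (10), the ratio $y=\mu_g/\mu_t$ satisfies

$$y-\sigma\le\log\frac{8\sigma}5=\log\frac{32}5+2\log\frac{\sqrt\sigma}2\le2+(\sqrt\sigma-2)=\sqrt\sigma.$$

Therefore

$$(1-\gamma)\mu_t\ge(1-\sqrt\gamma)\gamma\mu_g\ge(1-g)\gamma\mu_g. \tag{12}$$

Let $d=a^2(\frac14xs-\Delta x^a\Delta s^a)$. By Lemma 3.2, $d\ge0$ and the positive entries of $\Delta x^a\Delta s^a$ sum to at most $x^Ts/4$. Then (3) gives $(\Delta x^a)^T\Delta s^a\ge-\kappa x^Ts$, so $\bar d\le a^2(\frac14+\kappa)\mu_g\le(\frac a{2g})^2\mu_g$. Also,

$$0\le(x+a\Delta x^a)(s+a\Delta s^a)=(1-\tfrac a2)^2xs-d.$$

Hence $d\le xs$ and

$$\bar d\le\Big(\min\Big\{\frac a{2g},1-\frac a2\Big\}\Big)^2\mu_g\le\frac{\mu_g}{(1+g)^2}\le\big(1-\tfrac{10}9g\big)\mu_g. \tag{13}$$

Here the minimum is bounded by the weighted mean with weights $g$ and $1$, and the last step uses convexity of $(1+g)^{-2}$ on $[0,\frac12]$.

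With $c=1+a^2/4\in[1,\frac54]$, we have $r=\mu_te+d-c\,xs$. Thus $-\frac54xs\le r\le\mu_te\le xs$. Applying Lemma 3.2 to $\frac45(\Delta x,\Delta s)$ gives

$$\Delta x\Delta s\le\tfrac5{16}|r|\le\tfrac5{16}(2\mu_te-r),\qquad\|\Delta x\Delta s\|_\infty\le\frac{2\gamma\mu_g}{5\delta}. \tag{14}$$

Now $x(\alpha)s(\alpha)=(1-c\alpha)xs+\alpha z$, where $z=\mu_te+d+\alpha\Delta x\Delta s$. Let $0\le\alpha\le g\delta/5$. Then $1-c\alpha>0$, and $z>0$ by (14) and Lemma 3.1. Moreover, (12)–(14) give

$$z_i-\gamma\bar z\ge(1-\gamma)\mu_t-\gamma\bar d-\tfrac54\alpha\|\Delta x\Delta s\|_\infty\ge\big(\tfrac19-\tfrac1{10}\big)g\gamma\mu_g>0.$$

Thus $z\in\mathcal C$, and $\alpha_c\ge g\delta/5$ by (9).

Finally, $\mu_t\le\frac12g\mu_g$, so (13) gives $\bar r\le\mu_t+\bar d-\mu_g\le-\frac{11}{18}g\mu_g$. By (14), for all $\alpha\in[0,1]$,

$$\mu_g(\alpha)\le\mu_g+\alpha\big(\tfrac{11}{16}\bar r+\tfrac58\mu_t\big)\le\big(1-\tfrac{31}{288}g\alpha\big)\mu_g.$$

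Hence $\mu_g(\alpha_c)<\exp(-g^2\delta/50)\mu_g$, which gives the stated bound. □

Like (2), both theorems involve $\sigma$. The following example shows that (1) cannot hold uniformly over all $\sigma>4\kappa+4$, with either the default or the maximal predictor step.

**Example 4.1.** Let $n=2$, $\kappa=0$, $\epsilon=1$, and

$$M=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad x^0=s^0=\big(\sqrt\gamma,\sqrt{2-\gamma}\big)^T,\qquad q=s^0-Mx^0.$$

Then $(x^0)^Ts^0=2$, so the expression inside (1) does not depend on $\sigma$. We show that Algorithm 1 takes $\Omega(\sqrt\sigma)$ iterations. Below, $\gamma$ is sufficiently small and all implied constants are absolute.

Call an iterate *near* if $x_1s_1=\gamma\mu_g$ and each coordinate is within $\sqrt\gamma/10$ of its initial value. The starting point is near. At a near iterate, $x_1,s_1=\Theta(\sqrt\gamma)$, while $x_2,s_2,\mu_g=\Theta(1)$ and $x^Ts>1$.

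The proofs above give $|r|\le\frac54xs$, so $r_1=O(\gamma)$. Skew-symmetry of $M$ gives $\bar r=\mu_t-\mu_g$, so $-r_2=\Theta(1)$. Solving (7), we find

$$\Delta x_1=-\Delta s_2=\frac{s_2r_1-x_1r_2}{s_1s_2+x_1x_2}=\Theta(1),\qquad \Delta s_1=\Delta x_2=\frac{x_2r_1+s_1r_2}{s_1s_2+x_1x_2}=-\Theta(1).$$

Since $\Delta x^T\Delta s=0$,

$$x_1(\alpha)s_1(\alpha)-\gamma\mu_g(\alpha)=\alpha\,(r_1-\gamma\bar r+\alpha\Delta x_1\Delta s_1).$$

This must be nonnegative at $\alpha_c$. Hence $\alpha_c=O(\gamma)$, and each coordinate moves by $O(\gamma)$.

The new point is positive and satisfies $x_2s_2>\gamma\mu_g$. As $\alpha_c<1$ is maximal, the new point again has $x_1s_1=\gamma\mu_g$. By induction, the first $\Omega(\gamma^{-1/2})$ iterates are near, and the algorithm stops at none of them.

## 5. Concluding remarks

The iteration bound of [7] follows from the componentwise inequality $|r|\le xs$ and the convexity of $\mathcal C$. For the default predictor step, $\sigma$ need not grow with $\kappa$. In particular, the choice $\sigma=4$ gives $O((1+\kappa)n\log((x^0)^Ts^0/\epsilon))$ iterations with an absolute constant. For the maximal predictor step, our explicit bound assumes $\sigma\ge4\kappa+4$ and has an additional factor $1+\kappa$. We do not know whether that factor can be removed.
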